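# How many Pólya urns are needed for prediction with Fleming–Viot-driven dependent Dirichlet processes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictive distribution of a Fleming–Viot-driven dependent Dirichlet process is a finite mixture of Pólya urns, which in practice is replaced by a smaller mixture. We determine how small that mixture can be. We assume a nonatomic baseline measure of mass $\theta$, a fixed number of collection times, sample sizes of order $n$, lags of order $1/n$, and data generated by the model. Error is measured in total variation, for a future sample that is infinite or of size of order $n$. The exact mixture has $\exp\{(\theta/2+o(1))\log^2n\}$ components, and it takes $\exp\{(\theta/4+o(1))\log^2n\}$ of them to carry a fixed fraction of the weight. Nevertheless, the best mixture of $N$ arbitrary Pólya urns has vanishing error if and only if $N\ge n^{\kappa-o(1)}$. The exponent $\kappa\in(0,\theta\log\sqrt2)$ is given explicitly by two Riccati recursions. The Monte Carlo algorithm of Ascolani, Lijoi and Ruggiero attains this exponent, and its error has a cutoff with a Gaussian profile. In this regime, its number of urns can therefore be reduced by every subpolynomial factor, and by no polynomial factor.

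## 1 Introduction and summary of results

Prediction under a Dirichlet process prior (Ferguson, 1973) requires a single Pólya urn, however large the sample. This simplicity is usually lost when the random measure depends on a covariate, as in the dependent Dirichlet processes of MacEachern (1999). The process driven by a Fleming–Viot diffusion (FV-DDP) retains part of it. Papaspiliopoulos et al. (2016) showed that its filtering distributions are finite mixtures of Dirichlet processes. Ascolani, Lijoi and Ruggiero (2021), henceforth ALR, deduced that future observations follow a finite mixture of Pólya urns, with one urn for each subsample, or *node*, of the past data.

This mixture is very large. ALR observed that most of its weights appear to be negligible, and their Algorithm 2 simulates $N$ nodes in order to find a small set with nearly all the weight. Pruning and simulation were investigated for parametric models by Kon Kam King et al. (2021, 2024), and implemented for the FV-DDP by Ascolani et al. (2024), with good numerical results. The closest theoretical work we know is Malgieri et al. (2026). For finitely many types and fixed lags $t$, they prove a tail bound that justifies truncating the mixture, and they bound the error of a plug-in predictive with a constant of order $1/t$. We are not aware of any lower bound on the number of urns that an approximation needs.

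We settle this question when sampling error and the movement of the signal between collections are comparable. Samples have size of order $n$ and lags are of order $1/n$. The number of collection times is fixed, the baseline is nonatomic, and the data come from the model. The target is the joint law, in total variation, of a future sample that is infinite or has size of order $n$. Section 2 specifies this setting and defines a number $\rho\in(1,2)$ that depends only on the design. Put $\kappa=(\theta/2)\log\rho$, and let $K$ be the number of distinct values in the data. Section 3 contains the following results.

- Keeping a fixed fraction of the weight reduces the number of nodes only to about its square root, which is still superpolynomial in $n$ (Proposition 1).
- The error of Algorithm 2 of ALR falls from one to zero around $N=\rho^{K/2}=n^{\kappa+o(1)}$ (Proposition 2). The algorithm thus succeeds while its nodes still carry a vanishing share of the true weight.
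- No mixture of $n^\gamma$ Pólya urns with $\gamma<\kappa$ has vanishing error, however its weights and parameter measures are chosen (Proposition 3). This is our main result.
- Any $N\ge n^{\kappa-o(1)}$ suffices if the urns are modified slightly (Proposition 4).
- For some atypical data, with one collection time and an infinite future sample, exponentially many urns are needed (Proposition 5).

Section 4 evaluates the constants for simple designs, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

The upper bounds use the soft covering method of information theory (Wyner, 1975; Han and Verdú, 1993), where Gaussian second-order behaviour is known for memoryless channels (Watanabe and Hayashi, 2014; Cuff, 2016). Our contribution is to reduce the FV-DDP predictive to such a problem in dimension about $\theta\log n$, and to prove a converse when the urns, and hence the channel, may be chosen freely.

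## 2 The predictive mixture and its approximations

Let $\mathcal Y$ be a Polish space and $\alpha=\theta P_0$, where $\theta>0$ and $P_0$ is a nonatomic probability measure. For a finite nonzero measure $\beta$, write $|\beta|$ for its mass and $\Pi_\beta$ for the law of the Dirichlet process with parameter $\beta$. Finite samples are identified with their counting measures. We write $\|P-Q\|=\sup_E|P(E)-Q(E)|$.

The FV-DDP $(X_t)$ is the stationary Fleming–Viot diffusion with parent-independent mutation and invariant law $\Pi_\alpha$ (Ethier and Griffiths, 1993). We use it only through the following result of Papaspiliopoulos et al. (2016). Let $\mathbf m$ be a finite sample. Run for time $t$ a death process that starts at $|\mathbf m|$ and jumps from $j$ to $j-1$ at rate $j(j+\theta-1)/2$. Let $\mathbf n$ be a uniformly chosen subsample of $\mathbf m$ of the resulting size, and denote its law by $p_{\mathbf m,\mathbf n}(t)$. Then
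$$
X_s\sim\Pi_{\alpha+\mathbf m}\quad\Longrightarrow\quad X_{s+t}\sim\sum_{\mathbf n\le\mathbf m}p_{\mathbf m,\mathbf n}(t)\,\Pi_{\alpha+\mathbf n}.\tag{2.1}
$$

At times $0=t_0<\dots<t_p$, conditionally independent samples $\mathbf Y_i$ are drawn, each consisting of $k_i$ independent observations from $X_{t_i}$. The data are $D=(\mathbf Y_0,\dots,\mathbf Y_{p-1})$. The sample to be predicted is $\mathbf Y_p$, whose size $k=k_p$ may be infinite.

Let $U_\beta$ be the law of the first $k$ draws from the Pólya urn with parameter $\beta$. In terms of joint laws, Proposition 2 of ALR reads
$$
\nu:=\mathcal L(\mathbf Y_p\mid D)=\sum_{\mathbf n\in L}w_{\mathbf n}\,U_{\alpha+\mathbf n}.\tag{2.2}
$$
Here $L$ is the set of subsamples of the pooled data. If the $K$ distinct values have multiplicities $m_1,\dots,m_K$, then $|L|=\prod_j(1+m_j)$. The weights are obtained by alternating (2.1) with conditioning on each new sample. Since $P_0$ is nonatomic, conditioning removes any node that lacks an earlier value which is then observed again.

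Given the exact filter at time $t_{p-1}$, Algorithm 2 of ALR draws independent nodes $\mathbf n^{(1)},\dots,\mathbf n^{(N)}$ from $w$. It then samples sequentially from
$$
\hat\nu_N=\frac1N\sum_{r=1}^NU_{\alpha+\mathbf n^{(r)}}.
$$
We compare it with the best mixture of the same size.

**Definition 1.** The optimal error with $N$ urns is
$$
e_N(D)=\inf\Big\|\sum_{r=1}^N\pi_rU_{\beta_r}-\nu\Big\|,
$$
where the infimum is over all probability vectors $(\pi_r)$ and all finite nonzero measures $\beta_1,\dots,\beta_N$ on $\mathcal Y$.

The measures $\beta_r$ may depend on the data in any way, and need not be of the form $\alpha+\mathbf n$. By symmetry, $e_N(D)$ depends only on the table of multiplicities, so it is measurable.

Throughout, $\theta$ and $p\ge1$ are fixed, and $n\to\infty$ with
$$
k_i=\lceil a_in\rceil,\qquad t_i-t_{i-1}=\tau_i/n.\tag{2.3}
$$
The constants $a_0,\dots,a_{p-1}$ and $\tau_1,\dots,\tau_p$ lie in $(0,\infty)$, and $a_p\in(0,\infty]$. Starting from $u_1=1/a_0+\tau_1/2$ and $v_1=1/a_0+\tau_1$, define
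$$
u_{i+1}=\frac{u_i}{1+a_iu_i}+\frac{\tau_{i+1}}2,\qquad v_{i+1}=\frac{v_i}{1+a_iv_i}+\tau_{i+1}.\tag{2.4}
$$
With $u=u_p$, $v=v_p$ and $b=1/a_p\in[0,\infty)$, set
$$
\rho=\frac{v+b}{u+b},\qquad\kappa=\frac\theta2\log\rho.
$$

The second recursion in (2.4) is that of the Kalman prediction variance for a Brownian signal. The first is the same recursion with time running at half speed. Induction gives $u_i<v_i<2u_i$, so $1<\rho<2$.

## 3 The number of urns needed for prediction

In Propositions 1–4 we assume (2.3) and that $D$ is generated by the model.

### 3.1 Retaining the weight

Let $M_\delta$ be the smallest number of nodes whose weights in (2.2) sum to at least $\delta$.

**Proposition 1.** *For every $\delta\in(0,1)$, in probability,*
$$
\frac{\log|L|}{\log^2n}\to\frac\theta2,\qquad\frac{\log M_\delta}{\log^2n}\to\frac\theta4.
$$

The first limit is a version of the law of Erdős and Turán (1965) for products of cycle lengths. The second confirms that a vanishing proportion of the nodes carries almost all the weight. It also shows that any polynomial number of nodes carries almost none.

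### 3.2 Monte Carlo approximation

Nearby nodes give almost indistinguishable urns, so an accurate approximation need not retain the weight. Let $\Phi$ be the standard normal distribution function.

**Proposition 2.** *We have $K=\theta\log n+O_{\mathbb P}(\sqrt{\log n})$. For any choice of $N\ge1$ as a function of $n$ and $D$,*
$$
\|\hat\nu_N-\nu\|-\Phi\left(\frac{\frac K2\log\rho-\log N}{\sqrt{K(1-1/\rho)}}\right)\to0\qquad\text{in probability.}
$$

In particular, $\lceil2^{K/2}\rceil$ particles suffice for every design of the form (2.3). Section 4 shows that $\rho$ can be arbitrarily close to 2, so no smaller base has this property.

The same threshold governs likelihood evaluation, which is needed for inference on hyperparameters. With $f=d\hat\nu_N/d\nu$,
$$
\|\hat\nu_N-\nu\|=\tfrac12\int|f-1|\,d\nu=1-\int\min(f,1)\,d\nu.
$$
Hence the ratio of the estimated to the true predictive likelihood of the next sample tends in probability to one above the cutoff window, and to zero below it.

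### 3.3 Arbitrary mixtures of urns

Write $\mathrm{Ga}(\theta,s)$ for the gamma law with shape $\theta$ and scale $s$.

**Proposition 3.** *For every $\gamma\in[0,\kappa)$ there is $\varepsilon>0$ such that*
$$
\mathbb P\big(e_{\lfloor n^\gamma\rfloor}(D)\ge\varepsilon\big)\to1.
$$
*If $a_p=\infty$, this holds for every*
$$
\varepsilon<\big\|\mathrm{Ga}(\theta,1)-\mathrm{Ga}(\theta,e^{2(\kappa-\gamma)/\theta})\big\|.
$$

The proof combines two obstructions. Under $\nu$, the standardised future frequencies of the frequent types are close to Gaussian, with variance $v+b$ in each of about $K$ directions. Under a typical component of (2.2) the variance is $u+b$. A comparison of volumes shows that about $\rho^{K/2}$ such components are required.

An urn of smaller mass is more dispersed and escapes this argument. It fails on the values that have not been seen before: their number in the future sample has too heavy a tail. The frequent types thus rule out a short list of urns of large mass, and the new types rule out any list of urns of small mass.

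The exponent in Proposition 3 is sharp.

**Proposition 4.** *For a deterministic sequence $N_n\ge1$, we have $e_{N_n}(D)\to0$ in probability if and only if*
$$
\liminf_{n\to\infty}\frac{\log N_n}{\log n}\ge\kappa.
$$

For example, take $N_n=\lceil n^\kappa\exp\{-(\log n)^{3/4}\}\rceil$. Then the error of $\hat\nu_{N_n}$ tends to one, while the optimal error tends to zero. The improved mixture lowers the mass of each urn by a vanishing fraction and moves the centres of the urns closer together.

### 3.4 Atypical data

Some assumption on the data is necessary. Let $\mathrm h(f)=-f\log f-(1-f)\log(1-f)$.

**Proposition 5.** *Assume (2.3) with $p=1$ and $a_1=\infty$, and let $D$ consist of $k_0$ distinct values. If*
$$
\limsup_{n\to\infty}\frac{\log N_n}{k_0}<\mathrm h\Big(\frac2{2+a_0\tau_1}\Big),
$$
*then $e_{N_n}(D)\to1$.*

## 4 Illustration

Take past samples of size $n$, equal lags $\tau/n$ and an infinite future sample. With one collection time, $\rho=(2+2\tau)/(2+\tau)$. As $p$ increases, the recursions (2.4) approach their fixed points, and the constant $\rho$ tends to
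$$
\rho_\infty=2\,\frac{1+\sqrt{1+4/\tau}}{1+\sqrt{1+8/\tau}}\in(\sqrt2,2).
$$

| $\tau$ | 0.1 | 1 | 10 | 100 |
|---|---|---|---|---|
| $\rho$ for $p=1$ | 1.048 | 1.333 | 1.833 | 1.980 |
| $\kappa/\theta$ for $p=1$ | 0.023 | 0.144 | 0.303 | 0.342 |
| $\rho_\infty$ | 1.481 | 1.618 | 1.865 | 1.981 |
| $\frac12\log\rho_\infty$ | 0.196 | 0.241 | 0.312 | 0.342 |

For $\theta=1$, the distance in Proposition 3 equals $(1-1/r)\,r^{-1/(r-1)}$, where $r=e^{2(\kappa-\gamma)}$. Consider $p=1$ and $\tau=10$. Then $\lceil n^{0.31}\rceil$ simulated nodes give vanishing error, and no choice of $\lfloor n^{0.30}\rfloor$ urns does. With probability tending to one, every mixture of $n^{o(1)}$ urns has error above $0.21$.

## 5 Discussion

In the regime (2.3), Algorithm 2 of ALR has the optimal exponent among all approximations by mixtures of Pólya urns. Its accuracy comes from the overlap between urns, and is reached long before the simulated nodes carry appreciable weight.

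The lower bounds concern the size of a stored mixture, such as one used to evaluate likelihoods or to condition on new observations. They do not bound the cost of simulation, since drawing a fresh node for each replicate produces exact draws from $\nu$. We have not determined the limit of $e_N$ below the threshold. Nor do the results cover a number of collection times that grows with $n$, atomic baselines, or the accumulation of error when the filter is approximated at every step.

## Appendix

### Additional results

Implied constants depend only on $\theta$, the design, and any constants explicitly fixed. When $k=\infty$, we identify $\mathbf Y_p$ with $nX$, where $X$ is its limiting empirical distribution. Under $U_\beta$ we have $X\sim\Pi_\beta$. By exchangeability and de Finetti's theorem, neither this identification nor that of finite samples with counting measures changes distances between mixtures of urns.

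For two laws $P,Q$ of a pair $(V,O)$, the triangle inequality gives
$$
\mathbb E_P\|P(\cdot\mid V)-Q(\cdot\mid V)\|\le2\|P-Q\|.\tag{A.1}
$$

We first restate the filtering recursion as an urn scheme with deletions, of the kind used by Caron et al. (2007). Let $\mathbf m_0=\mathbf Y_0$ be a Pólya sample of size $k_0$ with parameter $\alpha$. For $i=1,\dots,p$:

1. draw $\mathbf n_i$ from $p_{\mathbf m_{i-1},\cdot}(\tau_i/n)$, and put $\ell_i=|\mathbf n_i|$;
2. draw a Pólya sample $\mathbf Y_i$ of size $k_i$ with parameter $\alpha+\mathbf n_i$;
3. if $i<p$, put $\mathbf m_i=\mathbf n_i+\mathbf Y_i$.

The sizes $\boldsymbol\ell=(\ell_1,\dots,\ell_p)$ evolve autonomously, so they can be drawn first, independently of $\mathbf Y_0$.

**Lemma 1.** *The samples $\mathbf Y_0,\dots,\mathbf Y_p$ have the joint law specified in Section 2, and $\mathbb P(\mathbf n_p=\mathbf n\mid D)=w_{\mathbf n}$. Moreover, $\ell_i=n/u_i+O_{\mathbb P}(\sqrt n)$.*

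*Proof.* Suppose that $\mathbf Y_{0:i-1}$ has the same law in both models, and that the filter at $t_{i-1}$ is $\mathbb E[\Pi_{\alpha+\mathbf m_{i-1}}\mid\mathbf Y_{0:i-1}]$. This holds for $i=1$. By (2.1), the conditional law of $X_{t_i}$ is $\mathbb E[\Pi_{\alpha+\mathbf n_i}\mid\mathbf Y_{0:i-1}]$. Thus $\mathbf Y_i$ has the same conditional law in both models, and conjugacy completes the induction. These are the steps that define $w$.

The estimate of the sizes is classical (cf. Griffiths, 1984). For $\ell<m$, both of order $n$, the time to descend from $m$ to $\ell$ is a sum of independent exponentials. It has mean $2/\ell-2/m+O(n^{-2})$ and variance $O(n^{-3})$. Chebyshev's inequality yields
$$
n/\ell_i=n/|\mathbf m_{i-1}|+\tau_i/2+O_{\mathbb P}(n^{-1/2}).
$$
Since $|\mathbf m_i|=\ell_i+k_i$, the claim follows by induction from (2.4). ∎

Fix any sequence $A=A_n\to\infty$ with $A\le\log\log n$. Let $y_0,\dots,y_d$ be the values that occur at least $A$ times in $\mathbf Y_0$, with multiplicities $g_0\ge\dots\ge g_d$. Put $S=\mathcal Y\setminus\{y_0,\dots,y_d\}$.

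**Lemma 2.** *We have $d=\theta\log n+O_{\mathbb P}(\sqrt{\log n})$. With probability tending to one,*
$$
\begin{gathered}
|d-\theta\log n|\le(\log n)^{2/3},\qquad g_0\ge n/\log^2n,\qquad\mathbf Y_0(S)\le A^2,\\
\sum_{j=0}^dg_j^{-1/4}\le A^{-1/8},\qquad\Big|\sum_{j=0}^d\log g_j-\frac\theta2\log^2n\Big|\le(\log n)^{5/3}.
\end{gathered}\tag{A.2}
$$

*Proof.* Let $C_r$ be the number of values of multiplicity $r$ in $\mathbf Y_0$. The Ewens sampling formula gives
$$
\mathbb EC_r=\frac\theta r\prod_{i=0}^{r-1}\frac{k_0-i}{k_0-i+\theta-1}=O(1/r),\qquad r\le k_0/2.
$$
At most one multiplicity exceeds $k_0/2$. Hence $\mathbb E\mathbf Y_0(S)=O(A)$ and $\mathbb E\sum_jg_j^{-1/4}=O(A^{-1/4})$, and Markov's inequality gives the third and fourth bounds.

The functional central limit theorem of Hansen (1990) implies
$$
\sup_{0\le s\le1}\Big|\sum_{r\le k_0^s}C_r-\theta s\log k_0\Big|=O_{\mathbb P}(\sqrt{\log n}).
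$$
Taking $s=1$ gives the claims on $d$, and the claim on $g_0\ge k_0/\sum_rC_r$. Finally,
$$
\sum_rC_r\log r=\log k_0\int_0^1\sum_{r>k_0^s}C_r\,ds=\frac\theta2\log^2n+O_{\mathbb P}(\log^{3/2}n),
$$
and the terms with $r<A$ contribute at most $\mathbf Y_0(S)$. ∎

From now on $\mathbf Y_0$ satisfies (A.2), and all estimates are uniform over such samples. Put
$$
x_j=g_j/k_0\quad(1\le j\le d),\qquad x_0=1-\sum_{j\ge1}x_j,\qquad c_j=nx_j.
$$
Then $\sum_jc_j^{-1/4}\to0$ and $1/c_0=O(n^{-1}\log^2n)$.

For a finite nonzero measure $\mu$, let $\bar\mu_j=\mu(\{y_j\})/|\mu|$ for $j\ge1$, and $\bar\mu_0=\mu(S\cup\{y_0\})/|\mu|$. Define
$$
z_j(\mu)=\sqrt{n/x_j}\,(\bar\mu_j-x_j),\qquad0\le j\le d.
$$
The vector $z(\mu)$ lies in the $d$-dimensional Euclidean space $H=\{z\in\mathbb R^{d+1}:\sum_j\sqrt{x_j}\,z_j=0\}$, and $z(\mathbf Y_0)=0$.

Let $\mathcal N(z,\sigma^2)$ be the isotropic Gaussian law on $H$, and let
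$$
B=\{z\in H:|z_j|\le c_j^{1/12}\text{ for all }j\}.
$$
For bounded $\sigma$, Markov's inequality for third moments gives
$$
\mathcal N(0,\sigma^2)(H\setminus B)\le2\sigma^3\sum_jc_j^{-1/4}\to0.\tag{A.3}
$$

To compare discrete and Gaussian laws we add uniform noise, as in Carter (2002). For a counting measure $\mu$, add independent uniform variables on $(-\frac12,\frac12)$ to the counts of $y_1,\dots,y_d$, and subtract their sum from the count of $y_0$. Call the resulting coordinates $\tilde z(\mu)$. If $|\mu|$ is of order $n$, coordinate $j\ge1$ changes by $O(c_j^{-1/2})$ and coordinate $0$ by $O(dc_0^{-1/2})$. Thus $|\tilde z(\mu)-z(\mu)|=o(1)$. For an infinite sample, put $\tilde z=z$.

Define $\psi(\mu)=(\tilde z(\mu),\mu|_S)$. Given $|\mu|$, one recovers $\mu$ from $\psi(\mu)$. Applying $\psi$ to the future sample therefore preserves total variation distances.

We need three ways of generating a measure $\mu'$ of mass $h$ from a measure $\mu$ of mass $m$. In the table, $C\ge1$ is any fixed constant.

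| Case | $\mu'$ | Range | $\sigma^2$ | $f_r$, of mean $\lambda r$ |
|---|---|---|---|---|
| (i) | uniform subsample of $\mu$ | $\frac hn,\frac{m-h}n\in[\frac1C,C]$ | $\frac nh-\frac nm$ | binomial with $r$ trials |
| (ii) | Pólya sample with parameter $\mu$ | $\frac hn\in[\frac1C,C]$, $\frac mn\ge\frac1C$ | $\frac nh+\frac nm$ | negative binomial with shape $r$ |
| (iii) | $nX$ with $X\sim\Pi_\mu$ | $h=n$, $\frac mn\in[\frac1C,C]$ | $\frac nm$ | gamma with shape $r$ |

Here $f_0$ is the point mass at zero. For a finite measure $\xi$ on $S$, let $R_{\xi,\lambda}$ be the law of the following random measure. Draw its mass from $f_{|\xi|}$. Then, according to the case, take a uniform subsample of $\xi$, a Pólya sample with parameter $\xi$, or a multiple of a $\Pi_\xi$ variable, with that mass.

Pinsker's inequality gives
$$
\begin{aligned}
\|R_{\xi,\lambda}-R_{\xi,\lambda'}\|&=O\big(\sqrt{|\xi|}\,|\lambda-\lambda'|\big),\\
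\|\mathcal N(z,\sigma^2)-\mathcal N(z',\sigma'^2)\|&=O\big(|z-z'|+\sqrt d\,|\sigma^2-\sigma'^2|\big).
\end{aligned}\tag{A.4}
$$
These bounds hold for $\lambda,\lambda',\sigma,\sigma'$ in compact subsets of $(0,\infty)$, with $\lambda,\lambda'$ in a compact subset of $(0,1)$ in case (i).

**Lemma 3.** *In each case, uniformly over $\mu$ with $z(\mu)\in CB$ and $\mu(S)\le\log n$,*
$$
\big\|\mathcal L(\psi(\mu'))-\mathcal N(z(\mu),\sigma^2)\otimes R_{\mu|_S,\,h/m}\big\|\to0.
$$

*Proof.* Put $\lambda=h/m$, $r_j=\mu(\{y_j\})$ and $r_S=\mu(S)$. The masses $\omega_0,\dots,\omega_d,\omega_S$ that $\mu'$ gives to $y_0,\dots,y_d,S$ are distributed as independent variables with laws $f_{r_0},\dots,f_{r_d},f_{r_S}$, conditioned to have sum $h$. After eliminating $\omega_0$, their density is
$$
f_{r_S}(\omega_S)\,\frac{\prod_{j=0}^df_{r_j}(\omega_j)}{f_m(h)}.\tag{A.5}
$$
Given these masses, $\mu'|_S$ has the conditional law used to define $R$. It therefore suffices to consider $(\tilde z(\mu'),\omega_S)$.

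The variance of $f_r$ is $\varsigma^2\lambda r$, where $\varsigma^2=\sigma^2h/n$ equals $1-\lambda$, $1+\lambda$ and $\lambda$ in the three cases. Put $\zeta=(\omega-\lambda r)/(\varsigma\sqrt{\lambda r})$. As $\lambda r\to\infty$ with $|\zeta|\le(\lambda r)^{1/6}$, Stirling's formula gives
$$
f_r(\omega)=(2\pi\varsigma^2\lambda r)^{-1/2}\exp\Big\{-\frac{\zeta^2}2+O\Big(\frac{1+|\zeta|^3}{\sqrt{\lambda r}}\Big)\Big\}.\tag{A.6}
$$
This remains uniform as $\lambda\downarrow0$ in case (ii). There the Stirling prefactor is $\{r/(2\pi\omega(r+\omega))\}^{1/2}$. The exponent has second derivative $1/(r+\omega)-1/\omega$ in $\omega$, so its third derivative is at most $\omega^{-2}$ in absolute value.

Write $z=z(\mu)$. Consider a value $z'\in(C+1)B$ of $\tilde z(\mu')$ and a value $\omega_S\le\log^2n$. For every $j$,
$$
\lambda r_j=hx_j\{1+O(c_j^{-5/12})\},\qquad\zeta_j=(z_j'-z_j)/\sigma+O(c_j^{-1/3}).
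$$
For $j=0$ we have used that $r_S$, $\omega_S$ and the added noise are all $O(\log^2n)$, whereas $c_0=n^{1-o(1)}$. Since $|\zeta_j|=O(c_j^{1/12})$, formula (A.6) becomes
$$
f_{r_j}(\omega_j)=(2\pi\varsigma^2hx_j)^{-1/2}\exp\Big\{-\frac{(z'_j-z_j)^2}{2\sigma^2}+O(c_j^{-1/4})\Big\}.
$$
Also $f_m(h)=(2\pi\varsigma^2h)^{-1/2}(1+o(1))$.

Insert these in (A.5) and multiply by the Jacobian $\prod_{j\ge1}h\sqrt{x_j/n}$. Because $\sum_jc_j^{-1/4}\to0$, the density of $(z_1',\dots,z_d',\omega_S)$ is
$$
(1+o(1))\,f_{r_S}(\omega_S)\,x_0^{-1/2}(2\pi\sigma^2)^{-d/2}e^{-|z'-z|^2/(2\sigma^2)}.
$$
Lebesgue measure on $H$ is $x_0^{-1/2}dz_1\cdots dz_d$, so this is $1+o(1)$ times the claimed density. By (A.3) and Markov's inequality, the region considered has probability $1-o(1)$ under the claimed law. ∎

Henceforth, for the future sample, $R$ refers to case (ii) with $\lambda_*=a_pu$ if $a_p<\infty$, and to case (iii) with $\lambda_*=u$ if $a_p=\infty$.

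**Lemma 4.** *There are $\epsilon_n\to0$ and a collection of data sets, called typical, with probability tending to one, such that the following holds for each typical $D$.*

*(a) The bounds (A.2) hold, $z(\mathbf Y_i)\in2B$ for $i<p$, and at most $A^3$ observations lie in $S$.*

*(b) There are $\hat Z\in B$ and a law $\chi$ on the subsamples of the observations in $S$ such that the conditional law of $(\ell_p,\psi(\mathbf n_p),\psi(\mathbf Y_p))$ given $D$ is within $\epsilon_n$ of the law of $(\ell,(Z,\xi),(W,\eta))$ defined as follows. The variables $\ell,Z,\xi$ are independent, $\ell$ has the unconditional law of $\ell_p$, and*
$$
Z\sim\mathcal N(\hat Z,v-u),\qquad\xi\sim\chi,\qquad(W,\eta)\mid\ell,Z,\xi\ \sim\ \mathcal N(Z,u+b)\otimes R_{\alpha+\xi,\lambda_*}.\tag{A.7}
$$

*Proof.* Given $\mathbf Y_0$, define two chains, independent of each other and of $\boldsymbol\ell$. The first is Gaussian. It starts from $Z_0^+=0$ and has transitions
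$$
Z_i\sim\mathcal N(Z_{i-1}^+,\tau_i/2),\qquad W_i\sim\mathcal N(Z_i,u_i+1/a_i),\qquad Z_i^+=\frac{Z_i+a_iu_iW_i}{1+a_iu_i}.
$$
The second starts from $\xi_0^+=\mathbf Y_0|_S$ and has transitions
$$
\xi_i\sim R_{\xi_{i-1}^+,\,1-\tau_i/(2u_i)}\ \text{(case (i))},\qquad\eta_i\sim R_{\alpha+\xi_i,\,a_iu_i}\ \text{(case (ii))},\qquad\xi_i^+=\xi_i+\eta_i.
$$
The chains stop with $W_p$ and with $\eta_p\sim R_{\alpha+\xi_p,\lambda_*}$.

*Coupling.* By Lemma 1 we may fix sizes with $|\ell_i-n/u_i|\le n^{2/3}$. We couple the $2p$ steps successively, aiming for
$$
\psi(\mathbf n_i)=(Z_i,\xi_i),\qquad\psi(\mathbf Y_i)=(W_i,\eta_i).
$$
With probability $1-o(1)$, all $Z_i$ and $W_i$ lie in $B$, by (A.3). Also $|\xi_0^+|+\sum_{i<p}|\eta_i|\le A^3$ with probability $1-o(1)$, since this sum has mean $O(A^2)$.

Suppose the coupling has succeeded so far and these bounds hold so far. The next step of the urn scheme draws from $\mu=\mathbf m_{i-1}$ or from $\mu=\alpha+\mathbf n_i$. The vector $z(\mu)$ is within $o(1)$ of $Z_{i-1}^+$ or $Z_i$, respectively, for three reasons.

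- Removing the added noise moves each vector by $o(1)$.
- Adding $\alpha$ moves it by $O(c_0^{-1/2})$.
- The vector $z(\mathbf m_i)$ is a convex combination of $z(\mathbf n_i)$ and $z(\mathbf Y_i)$. Its coefficients are within $O(n^{-1/3})$ of those in $Z_i^+$, and vectors in $B$ have norm at most $\sqrt{d+1}\,n^{1/12}$.

Lemma 3 therefore applies. Its parameters $\sigma^2$ and $h/m$ are within $O(n^{-1/3})$ of those of the two chains. By (A.4), the next step can be coupled with failure probability $o(1)$. The two joint laws are thus within $o(1)$.

*Conditioning.* In the Gaussian chain, $Z_i$ given $W_1,\dots,W_{i-1}$ is isotropic Gaussian with variance $v_i-u_i$. This is clear for $i=1$. If it holds for $i<p$, the conditional variance of $Z_i^+$ given $W_1,\dots,W_i$ is
$$
\frac1{(1+a_iu_i)^2}\cdot\frac{(v_i-u_i)(u_i+1/a_i)}{v_i+1/a_i}=\frac{v_i}{1+a_iv_i}-\frac{u_i}{1+a_iu_i}.
$$
Adding $\tau_{i+1}/2$ gives $v_{i+1}-u_{i+1}$.

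Let $\hat Z=\mathbb E[Z_p\mid W_1,\dots,W_{p-1}]$. This is a centred isotropic Gaussian vector of bounded variance, so it lies in $B$ with probability $1-o(1)$. Let $\chi$ be the conditional law of $\xi_p$ given $\eta_1,\dots,\eta_{p-1}$. Conditionally on $(W_i,\eta_i)_{i<p}$, the last step of the two chains has the law (A.7).

Now apply (A.1) and Markov's inequality. In the urn scheme, the noise added to the data is independent of everything else, so conditioning on it as well as on $D$ changes nothing. This proves the lemma. ∎

In what follows, $D$ is typical and all $o(1)$ terms are uniform in $D$. For $u\le u'\le(u+v)/2$, put $\rho'=(v+b)/(u'+b)$ and
$$
Q^{u'}_{Z,\xi}=\mathcal N(Z,u'+b)\otimes R_{\alpha+\xi,\lambda_*},\qquad\bar Q=\mathcal N(\hat Z,v+b)\otimes\sum_\xi\chi(\xi)R_{\alpha+\xi,\lambda_*}.
$$
For every such $u'$, the law $\bar Q$ is the mean of $Q^{u'}_{Z,\xi}$ when $(Z,\xi)\sim\mathcal N(\hat Z,v-u')\otimes\chi$. By Lemma 4, $\bar Q$ is within $\epsilon_n$ of the image of $\nu$ under $\psi$.

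**Lemma 5.** *Let $(Z_r,\xi_r)$ be independent draws from $\mathcal N(\hat Z,v-u')\otimes\chi$. Uniformly in $N$ and $u'$,*
$$
\mathbb E\Big\|\frac1N\sum_{r=1}^NQ^{u'}_{Z_r,\xi_r}-\bar Q\Big\|=\Phi\left(\frac{\frac d2\log\rho'-\log N}{\sqrt{d(1-1/\rho')}}\right)+o(1).
$$

*Proof.* Denote the left side by $\Delta$. Write $V=(Z,\xi)$ for a generic draw, $f_V=dQ_V^{u'}/d\bar Q$, and $I=\log f_V(O)$, where $O=(W,\eta)$ is drawn from $Q_V^{u'}$. The standard soft covering bounds state that, for $y>0$,
$$
\mathbb P(I>\log N+y)-e^{-y}\le\Delta\le\mathbb P(I>\log N-y)+e^{-y/2}.\tag{A.8}
$$

We recall their proof. For the upper bound, split $f_V$ according to whether it exceeds $Ne^{-y}$. The large part contributes at most $\mathbb P(I>\log N-y)$. Since $\mathbb Ef_V(o)=1$, the average of $N$ copies of the small part has variance at most $e^{-y}$ at almost every $o$, and so contributes at most $e^{-y/2}$. For the lower bound, the set $\{o:\max_rf_{V_r}(o)>Ne^y\}$ has $\bar Q$-probability at most $e^{-y}$. Its expected probability under the empirical mixture is at least $\mathbb P(I>\log N+y)$.

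By the product structure, $I=I_1+I_2$, where $I_2$ comes from the second factor and
$$
I_1=\frac d2\log\rho'+\frac{|W-\hat Z|^2}{2(v+b)}-\frac{|W-Z|^2}{2(u'+b)}.
$$
In an orthonormal basis of $H$, the random part of $I_1$ is a sum of $d$ independent copies of $(G^2-G'^2)/2$. Here $G,G'$ are jointly normal, standard, and have correlation $1/\sqrt{\rho'}$. Each term has mean zero and variance $1-1/\rho'$.

Next, $I_2\le-\log\chi(\xi)$, and $\chi$ has at most $2^{A^3}$ support points. Hence $\mathbb P(I_2>A^3+y)\le e^{-y}$. Also $\mathbb Ee^{-I_2}\le1$, so $\mathbb P(I_2<-y)\le e^{-y}$. Thus $I_2=o_{\mathbb P}(\sqrt d)$. Take $y=d^{1/4}$ in (A.8) and apply the Berry–Esseen theorem to $I_1$. ∎

For $\gamma\in[0,\kappa)$, define $u_\gamma\in(u,v]$ by
$$
\frac\theta2\log\frac{v+b}{u_\gamma+b}=\gamma.
$$

**Lemma 6.** *Fix $u'\in(u,u_\gamma)$. For any list of at most $n^\gamma$ measures $\beta_r$ with $|\beta_r|\ge n/u'$, there is a function $\varphi$ of the future sample, with values in $[0,1]$, such that*
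$$
\int\varphi\,d\nu=o(1),\qquad\int\varphi\,dU_{\beta_r}=1-o(1),
$$
*uniformly over $r$ and over the list.*

*Proof.* Fix $u''\in(u',u_\gamma)$. Let $E\subset H$ be the union of $H\setminus2B$ and the balls with centres $z(\beta_r)$ and radius $\sqrt{(u''+b)d}$. Let $\varphi(\mathbf Y_p)$ be the probability, over the added noise, that $\tilde z(\mathbf Y_p)\in E$.

*Under $\nu$.* By Lemma 4 we may replace $\tilde z(\mathbf Y_p)$ by $W\sim\mathcal N(\hat Z,v+b)$. Fix $\delta>0$. With probability $1-o(1)$, we have $W\in2B$ and $|W-\hat Z|^2\ge(1-\delta)(v+b)d$. Where the latter holds, the density of $W$ is at most
$$
\{2\pi(v+b)\}^{-d/2}e^{-(1-\delta)d/2}.
$$
Each ball has volume at most $\{2\pi e(u''+b)\}^{d/2}$. Therefore
$$
\int\varphi\,d\nu\le n^\gamma\Big(e^\delta\,\frac{u''+b}{v+b}\Big)^{d/2}+o(1).
$$
This tends to zero for small $\delta$, because $d\sim\theta\log n$ and $u''<u_\gamma$.

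*Under an urn in the list.* Let $\beta=\beta_r$ and $m=|\beta|$. Under $U_\beta$, the variable $z_j(\mathbf Y_p)$ has mean $z_j(\beta)$. The beta-binomial variance formula, or the beta formula if $k=\infty$, gives
$$
\operatorname{Var}z_j(\mathbf Y_p)\le\Big(\frac nm+\frac nk\Big)\frac{\bar\beta_j}{x_j}=\Big(\frac nm+\frac nk\Big)\Big(1+\frac{z_j(\beta)}{\sqrt{c_j}}\Big).\tag{A.9}
$$

Suppose $z(\beta)\notin4B$, and choose $j$ with $|z_j(\beta)|>4c_j^{1/12}$. If $\tilde z(\mathbf Y_p)\in2B$, then $z_j(\mathbf Y_p)$ differs from its mean by at least $|z_j(\beta)|/4$. By (A.9) and Chebyshev's inequality, this has probability $O(1/|z_j(\beta)|)=o(1)$.

Suppose instead that $z(\beta)\in4B$. Moving the mass $\beta(S)$ to $y_0$ changes neither $z(\beta)$ nor the law of $\tilde z(\mathbf Y_p)$. If $k<\infty$, or if $m\le Cn$, Lemma 3 then shows that this law is within $o(1)$ of $\mathcal N(z(\beta),\sigma^2)$, with $\sigma^2\le u'+b$. The ball around $z(\beta)$ thus has probability $1-o(1)$.

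In the remaining case $k=\infty$ and $m>Cn$. By (A.9) and Markov's inequality, the complement of the ball has probability at most $4/(Cu'')$ for large $n$. As $C$ is arbitrary, the claim follows. ∎

### Proof of Propositions

#### Proof of Proposition 1

Put $\Lambda=\sum_{j=0}^d\log c_j$, which is $(\theta/2+o(1))\log^2n$ by (A.2). By Lemma 4(a), the pooled multiplicity of $y_j$ is within constant factors of $c_j$, and at most $A^3$ observations lie in $S$. Hence $\log|L|=\Lambda+O(\log n)$.

By Lemma 4(b), the nodes with $|z(\mathbf n)-\hat Z|\le\log n$ have total weight $1-o(1)$. There are $O(n)$ choices of $|\mathbf n|$ and at most $2^{A^3}$ choices of $\mathbf n|_S$. Given these, there are $O(\sqrt{c_j}\log n)$ choices for the count of $y_j$, for each $j\ge1$. Therefore
$$
\log M_\delta\le\Lambda/2+O(\log n\log\log n).
$$

Conversely, the nodes of size below $n/(2u)$ have total weight $o(1)$. For any other node $\mathbf n$, the possible values of $\tilde z(\mathbf n)$ form a cell in $H$ of volume
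$$
x_0^{-1/2}\prod_{j=1}^d\frac{\sqrt{n/x_j}}{|\mathbf n|}\le e^{-\Lambda/2+O(\log n)}.
$$
The density of $Z$ in (A.7) is at most $e^{O(\log n)}$. Applying Lemma 4(b) to a union of cells, any $M$ nodes have total weight at most $Me^{-\Lambda/2+O(\log n)}+o(1)$. Thus $\log M_\delta\ge\Lambda/2-O(\log n)$. ∎

#### Proof of Proposition 2

For typical data, $0\le K-d-1\le A^3$. The claim on $K$ follows from Lemma 2.

Let $V=(\ell_p,\psi(\mathbf n_p))$, which determines $\mathbf n_p$. Given $D$ and $V$, the law $P_V$ of $\psi(\mathbf Y_p)$ is the image of $U_{\alpha+\mathbf n_p}$. By Lemma 4, we can couple $V$ with $(\ell,Z,\xi)$ so that they differ with probability at most $\epsilon_n$. Then (A.1) gives
$$
\mathbb E\|P_V-Q^u_{Z,\xi}\|\le3\epsilon_n.
$$
Use an independent copy of this coupling for each particle. By the triangle inequality, $\mathbb E[\|\hat\nu_N-\nu\|\mid D]$ is within $4\epsilon_n$ of the expectation in Lemma 5 with $u'=u$, whatever the value of $N$. Since $K-d=o(\sqrt d)$, we may replace $d$ by $K$ in that lemma. This proves the assertion for the conditional mean.

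Changing one particle changes $\|\hat\nu_N-\nu\|$ by at most $1/N$. By the Efron–Stein inequality, its conditional variance is at most $1/N$, which settles the case $N\ge n^{\kappa/2}$. For $N<n^{\kappa/2}$, the conditional mean tends to one. The distance is at most one, so it also tends to one in probability. ∎

#### Proof of Proposition 3

Fix $u'\in(u,u_\gamma)$ and a typical $D$. Let $Q$ be any mixture of at most $n^\gamma$ urns, and put $\Delta=\|Q-\nu\|$. Write $Q=Q_1+Q_2$, where $Q_1$ collects the terms with $|\beta_r|<n/u'$. Apply Lemma 6 to the urns in $Q_2$. The resulting function $\varphi$ shows that
$$
|Q_2|\le\Delta+o(1).\tag{A.10}
$$

Let $S^*$ be the set of values that do not occur in $D$, and let $F=\mathbf Y_p(S^*)$. Every parameter $\alpha+\mathbf n$ in (2.2) gives mass $\theta$ to $S^*$. By Lemmas 1 and 4, $|\mathbf n|/n\to1/u$ in $w$-probability.

*Finite future sample.* Under $U_\beta$, the count $F$ is beta-binomial with parameters $k$, $\vartheta=\beta(S^*)$ and $|\beta|-\vartheta$. It follows that, for fixed $j$,
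$$
\nu(F=j)\to\nu_j:=\binom{\theta+j-1}{j}q^j(1-q)^\theta,\qquad q=\frac u{u+b}.
$$

Now let $|\beta|<n/u'$ and $1\le j\le k-2$. If $0<\vartheta<|\beta|$, then
$$
U_\beta(F=j+1)=\frac{(k-j)(\vartheta+j)}{(j+1)(|\beta|-\vartheta+k-j-1)}\,U_\beta(F=j)\ge\frac j{j+1}\cdot\frac{k-j}{k+n/u'}\,U_\beta(F=j).
$$
The inequality between the outer terms also holds if $\vartheta\in\{0,|\beta|\}$, since then $U_\beta(F=j)=0$. Its coefficient does not depend on $\beta$, so it passes to $Q_1$. Iterating, for each fixed $J\ge2$,
$$
Q_1(F=J)\ge(s_J-o(1))\,Q_1(F=1),\qquad s_J=\frac{(q')^{J-1}}J,\quad q'=\frac{u'}{u'+b}.
$$

Since $q'>q$ and $\nu_J=O(J^{\theta-1}q^J)$, we can fix $J$ with $s_J\nu_1>\nu_J$. We have $Q_1(F=J)\le\nu_J+\Delta+o(1)$. By (A.10), $Q_1(F=1)\ge\nu_1-2\Delta-o(1)$. As $s_J\le1$, these inequalities give
$$
\Delta\ge\frac{s_J\nu_1-\nu_J}3-o(1).
$$
The constant is positive, and the bound is uniform in $Q$ and in typical $D$.

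*Infinite future sample.* We first show that $U_\beta$ is singular with respect to $\nu$ whenever $\vartheta=\beta(S^*)\ne\theta$. If $\beta$ has an atom in $S^*$, that value appears almost surely under $U_\beta$, and with probability zero under $\nu$.

Otherwise we use the theorem of Korwar and Hollander (1973). It states that, for a Pólya sequence with a nonatomic parameter of mass $\vartheta>0$, the number of distinct values among the first $j$ draws is almost surely asymptotic to $\vartheta\log j$. Apply it to the draws that fall in $S^*$, which have positive limiting frequency if $\vartheta>0$ and are absent if $\vartheta=0$. The number of distinct values in $S^*$ among the first $j$ draws, divided by $\log j$, then tends to $\vartheta$ under $U_\beta$ and to $\theta$ under $\nu$. This proves singularity.

By setting $\varphi=1$ on a $\nu$-null set, we may therefore assume that $\int\varphi\,dU_{\beta_r}=1-o(1)$ unless $|\beta_r|<n/u'$ and $\beta_r(S^*)=\theta$. For these remaining urns, $F/n$ has law $\mathrm{Beta}(\theta,|\beta_r|-\theta)$, read as $\delta_1$ if $|\beta_r|=\theta$. This law is stochastically larger than $\mathrm{Beta}(\theta,n/u')$.

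Let $G_\theta$ be the distribution function of $\mathrm{Ga}(\theta,1)$. For $y>0$, we obtain
$$
\int_{\{F\le y\}}(1-\varphi)\,dQ\le G_\theta(y/u')+o(1),\qquad\int_{\{F\le y\}}(1-\varphi)\,d\nu=G_\theta(y/u)+o(1).
$$
Hence $\Delta\ge G_\theta(y/u)-G_\theta(y/u')-o(1)$. The two gamma densities cross once, so the best choice of $y$ gives
$$
\Delta\ge\|\mathrm{Ga}(\theta,1)-\mathrm{Ga}(\theta,u'/u)\|-o(1).
$$
Finally, let $u'$ increase to $u_\gamma=ue^{2(\kappa-\gamma)/\theta}$. ∎

#### Proof of Proposition 4

Necessity follows from Proposition 3 along a subsequence.

For sufficiency, choose $\delta_n\to0$ with $N_n\ge n^{\kappa-\delta_n}$ and $\delta_n\ge(\log n)^{-1/4}$. The sequence $A$ was arbitrary, so we may let it grow slowly enough that $A^3\delta_n\to0$. Define $u'$ by
$$
\frac\theta2\log\frac{v+b}{u'+b}=\kappa-2\delta_n.
$$
Then $0<u'-u=O(\delta_n)$. By (A.2),
$$
\log N_n-\frac d2\log\rho'\ge\delta_n\log n-O\big((\log n)^{2/3}\big),
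$$
and the right side divided by $\sqrt d$ tends to infinity. Lemma 5 gives
$$
\mathbb E\Big\|\frac1{N_n}\sum_rQ^{u'}_{Z_r,\xi_r}-\bar Q\Big\|\to0.\tag{A.11}
$$

It remains to replace each component by an urn. By (A.3), each $Z_r$ lies in $2B$ with probability $1-o(1)$. In that event, let $\beta_r$ be the measure determined by
$$
|\beta_r|=n/u',\qquad z(\beta_r)=Z_r,\qquad\beta_r|_S=\alpha+\xi_r.
$$
Its mass at $y_j$ is $(1+o(1))c_j/u'$, uniformly in $j$, so it is a positive measure for large $n$. If $Z_r\notin2B$, put $\beta_r=\alpha$.

For $Z_r\in2B$, Lemma 3 shows that the image of $U_{\beta_r}$ under $\psi$ is within $o(1)$ of
$$
\mathcal N(Z_r,u'+n/k)\otimes R_{\alpha+\xi_r,\lambda'},\qquad\lambda'=\lambda_*+O(\delta_n).
$$
By (A.4), this law is within $O(\sqrt d/n+A^{3/2}\delta_n)=o(1)$ of $Q^{u'}_{Z_r,\xi_r}$. Averaging over $r$ and using (A.11) and Lemma 4,
$$
\mathbb E\Big\|\frac1{N_n}\sum_rU_{\beta_r}-\nu\Big\|\to0
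$$
uniformly over typical $D$. This expectation is an upper bound for $e_{N_n}(D)$. ∎

#### Proof of Proposition 5

Let $\mathcal S$ be the set of data values that reappear in the infinite future sample. Under $U_\beta$, it is almost surely the set of data values that are atoms of $\beta$. Under a mixture of $N_n$ urns, $\mathcal S$ therefore belongs almost surely to a family of at most $N_n$ sets.

Under $\nu$, the set $\mathcal S$ is the support of $\mathbf n_1$. Given $\ell_1$, it is uniform among $\binom{k_0}{\ell_1}$ sets. The variable $\ell_1$ is independent of the data, and Lemma 1 gives $\ell_1/k_0\to f:=2/(2+a_0\tau_1)$ in probability. By Stirling's formula, any family of $N_n$ sets has $\nu$-probability at most
$$
N_n\exp\{-k_0(\mathrm h(f)-o(1))\}+o(1),
$$
which tends to zero. ∎
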